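# Early Stage Convergence and Global Convergence of Training Narrow ReLU Networks in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer ReLU networks of polylogarithmic width, trained with the square loss on $n$ random inputs in dimension $d$. Global convergence at such widths was known for $d=\Omega(n^2)$, where the inputs are nearly orthogonal. We prove it for $d\ge n\,\mathrm{polylog}(n)$, so the number of parameters is nearly minimal. The result holds for ordinary mini-batch SGD from the mean-field initialization. For GD with slight label noise, it holds at width $O(\log n)$ and for arbitrarily small initial hidden weights. Activation patterns change substantially in both cases. The main step is an entrywise bound on the interaction between samples, proved without any stability of the training trajectory.

## 1 Introduction

Wang and Ma [1] proved global convergence for two-layer ReLU networks of width $O(\log n)$ outside the kernel regime. Their tool is the *neuron partition*: an active neuron whose output weight has the sign of a sample's label stays active on that sample. This works because, for their orthogonally separable data, all other samples push the neuron in a favorable direction.

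For generic data these pushes have both signs. If $d=\Omega(n^2)$, their sum is harmless even in the worst case. Dana, Pillaud-Vivien and Bach [2] used this to prove global convergence at logarithmic width, and posed $d\ge Cn$ as an open problem. Below $d=n^2$, one must show that the pushes cancel on every sample. Their coefficients, however, are discontinuous functions of the whole dataset. Two questions arise when $n$ is close to $d$:

1. *Does the neuron partition survive the early stage of training?*
2. *Does training then converge to zero loss?*

**Main Theorem 1** (Informal statement of Theorem 4.1). *During the early stage, the other samples move each pre-activation of each sample by at most $\mathrm{polylog}(n)\sqrt{n/d}$. Hence, if $d\ge n\,\mathrm{polylog}(n)$, every sample keeps a constant fraction of useful neurons and every residual becomes $o(1)$.*

**Main Theorem 2** (Informal statement of Theorems 5.1 and 5.2). *If $d\ge n\,\mathrm{polylog}(n)$, the square loss converges to zero at an exponential rate. This holds for mini-batch SGD at polylogarithmic width. It also holds for GD with slight label noise at width $O(\log n)$, however small the initial hidden weights are.*

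This reaches the dimension asked for in [2], up to logarithmic factors, for these two algorithms. It does not settle the problem as literally posed: we do not treat noiseless gradient flow, small output weights, or a constant ratio $d/n$.

## 2 Related Work

**Narrow networks on special data.** Training dynamics are understood for orthogonally separable data [1, 3] and orthogonal data [4, 5]. The closest work is [2], which allows more general input laws and initializations but needs $d=\Omega(n^2)$. Quadratic dimension is also assumed in analyses of benign overfitting for networks [6, 7, 8]. Karhadkar et al. [9] reach $d=\Omega(n)$ for leaky ReLU with hinge loss, where no sample can lose its gradient.

**Nearly minimal parameter counts.** Earlier results use a linearized model [10], a duplicated initialization with large output weights [11, 12], or one large step for a class of activations that excludes ReLU [13]. The kernel analysis of [14] needs width $\Omega(n)$ when $n\le d$.

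**Techniques.** Gaussian conditioning is due to Bolthausen [15] and Bayati and Montanari [16]. Our orthonormal decomposition and its combination with uniform concentration follow ideas of Li and Wei [17]. Entrywise bounds for first-order methods are usually obtained by leaving out one sample [18, 19], which relies on Lipschitz updates. We also use the classical device of dithered quantization [20].

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_i$ for a coordinate vector, and $\sigma(z)=\max\{z,0\}$, with $\sigma'(0)=0$. The symbols $O(\cdot)$ and $\asymp$ hide absolute constants.

### 3.2 Problem settings

**Assumption 3.1.** The inputs are $x_i=(s_i,\xi_i)\in\mathbb R^\ell\times\mathbb R^d$, with $\xi_i$ i.i.d. $\mathcal N(0,I_d)$. The signals $s_i$ and labels $y_i$ are fixed. For a constant $y_0>0$ we have $y_0\le|y_i|\le1$, and at least $n/3$ labels have each sign.

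By conditioning, $(s_i,y_i)$ may be random and independent of the $\xi_i$. This covers random labels, low-dimensional teachers and Gaussian mixtures.

The model and loss are
$$f(x;\theta)=\frac1m\sum_{k=1}^m a_k\sigma(b_k^\top x),\qquad \mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n(y_i-f(x_i;\theta))^2.$$
Initially the $a_k$ are uniform signs and $b_k\sim\mathcal N(0,\kappa^2I/d)$, all independent. Put
$$z_{ki}(t)=b_k(t)^\top x_i,\qquad r_i(t)=y_i-f(x_i;\theta(t)),\qquad \rho_t=\|r(t)\|/\sqrt n .$$
Both layers are trained with the same learning rate:
$$\theta(t+1)=\theta(t)+\frac{\eta m}{d}\sum_{i=1}^n\tilde r_i(t)\nabla f(x_i;\theta(t)).$$
We consider two choices of $\tilde r$, with independent randomness for each $(t,i)$.

- **SGD:** $\tilde r_i(t)=D_{t,i}r_i(t)$, where $D_{t,i}\sim\mathrm{Bernoulli}(\nu)$ selects the mini-batch.
- **Label-noise GD (LGD):** $\tilde r_i(t)-r_i(t)$ is uniform on $[-\nu\rho_t/2,\nu\rho_t/2]$.

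A sample with no active neuron contributes no gradient in either algorithm.

Given a failure probability $\delta\in(0,1)$, define
$$\Lambda=\frac{m+\ell}{\eta\nu\delta},\qquad \varepsilon=\sqrt{\frac nd}+\frac nd\max_i\|s_i\|^2 .$$

**Assumption 3.2.** For a sufficiently large constant $C=C(y_0)$, we have $n\ge\Lambda^C$ and $\varepsilon\le\Lambda^{-C}$. In addition:

- For SGD: $y_i=\pm1$, $\kappa=1$, $\nu\le1/2$, $\eta\le1/\log^2n$, and $m\ge C\log^3n/(\eta\nu)$.
- For LGD: $0<\kappa\le1$, $\eta,\nu\le1/C$, and $m\ge C\log n$.

When $\Lambda$ and the signals are polylogarithmic, the condition on $\varepsilon$ reads $d\ge n\,\mathrm{polylog}(n)$.

## 4 Early Stage Convergence

Let $K=(x_i^\top x_j/d)_{i,j}$. The pre-activations $z_k(t)\in\mathbb R^n$ satisfy
$$z_k(t+1)=z_k(t)+A_{k,t}+J_{k,t},$$
$$A_{k,t,i}=\eta a_k(t)\tilde r_i(t)\mathbb I\{z_{ki}(t)>0\},\qquad J_{k,t}=(K-I)A_{k,t}.$$
We call $J_{k,t}$ the *interaction*. As in [1], a pair $(k,i)$ is *true-living* if $a_ky_i>0$ and $z_{ki}>0$. We call it *firm* if $a_k(0)y_i>0$ and $z_{ki}(0)\ge\kappa/10$.

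Let $\bar\eta=\eta\nu$ for SGD and $\bar\eta=\eta$ for LGD. The early stage lasts $T=\lceil80\log n/\bar\eta\rceil$ iterations.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta/2$, the following hold for an absolute constant $C_0\le C/10$.*

1. *$|J_{k,t,i}|\le\Lambda^{C_0}\varepsilon$ for all $k$, $i$ and $t<T$.*
2. *Every sample belongs to at least $m/8$ firm pairs, and these pairs are true-living for all $t\le T$.*
3. *$\max_i|r_i(t)|\le C_0e^{-\bar\eta t/20}+\Lambda^{C_0}\varepsilon$ for all $t\le T$.*

**Discussion.** The spectral bound on $K-I$ gives only $|J_{k,t,i}|=O(\varepsilon\sqrt n)$. Removing the factor $\sqrt n$ is what lowers the dimension from $n^2$ to $n$.

The dynamics are not those of a fixed kernel. For LGD with $\kappa\le\Lambda^{-3}$, every active pair with $a_ky_i<0$ switches off in the first step. For SGD, a constant fraction of all pairs switch off, as the proof of Lemma A.4 shows.

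## 5 Global Convergence

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, SGD converges to an interpolating network, and*
$$\mathcal L(\theta(t))\le 200\,\delta^{-2}e^{-\eta\nu t/20}\qquad\text{for all }t\ge0 .$$

**Theorem 5.2.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, LGD converges to an interpolating network, and*
$$\mathcal L(\theta(t))\le e^{-\eta t/10}\mathcal L(\theta(0))\qquad\text{for all }t\ge0 .$$
*Every initially true-living pair stays true-living forever.*

Theorem 5.2 fits real labels with $n\,\mathrm{polylog}(n)$ parameters. This count is optimal up to logarithmic factors, because a locally Lipschitz image of fewer than $n$ parameters has measure zero in $\mathbb R^n$.

The interpolating network can also generalize.

**Corollary 5.3** (Benign overfitting). *Let $\ell=1$, and let the pairs $(y_i^*,s_i)$ be i.i.d., with $y_i^*$ a uniform sign and $s_i\sim\mathcal N(\mu y_i^*,1)$. Obtain $y$ by flipping at most $n/C$ of the $y_i^*$, independently of the $\xi_i$. Suppose that $\mu\ge C\sqrt{\log n}$, $\kappa\le\sqrt{n/d}$, and Assumption 3.2 holds with $\varepsilon=\sqrt{n/d}+4n\mu^2/d$. With probability at least $1-2\delta$, LGD converges to a network that fits every $y_i$ and has clean test error at most $m\exp(-cn\mu^4/d)$, where $c>0$ is absolute.*

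For example, $\mu^2=(d/n)^{2/3}$ gives vanishing test error with $d=n\,\mathrm{polylog}(n)$.

## 6 Proof Sketch and Techniques

### 6.1 Direct and reaction terms

If the interactions are entrywise small, each sample evolves almost alone, and the partition persists (Lemmas A.3 and A.4). The early stage accesses the data through only $mT$ pairs of matrix–vector products. Gaussian conditioning then splits each interaction into an entrywise small *direct term* and a *reaction term* (Lemma A.6).

Up to a small error, the reaction on sample $i$ is
$$d^{-1/2}\sum_j\langle G_j,\omega\rangle A_{k,t,j}.$$
Here the $G_j$ are independent Gaussian vectors and $\omega$ depends on $i$. We need this sum to be of order $\sqrt n$.

### 6.2 Comparing samples with the shared quantities frozen

The history of sample $j$ is a function of $G_j$ and of polylogarithmically many numbers shared by all samples. We freeze these numbers and delete the component of $G_j$ along $\omega$. The resulting sum is centered, and is of order $\sqrt n$ uniformly in the frozen numbers (Lemma A.7).

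For a unit vector $\omega$, the deletion moves pre-activations by about $d^{-1/2}$. The randomness of the algorithm gives them fresh fluctuations of order $\rho_t\sqrt{n/d}$. So about $\sqrt n/\rho_t$ samples cross a threshold, each with typical weight $\rho_t$ (Lemma A.8). Their total contribution is again of order $\sqrt n$.

The shared numbers may depend on the data in an arbitrarily unstable way, since we never compare two training runs.

## 7 Conclusion and Future Work

Near-orthogonality is not needed for global convergence of narrow ReLU networks on Gaussian inputs: nearly linear dimension suffices. We have not optimized the logarithmic exponents. The required ratio $d/n$ grows polynomially in $m$, $1/\eta$ and $1/\nu$, so the argument does not reach gradient flow. Also, the output weights move little in our scaling. Gradient flow and small balanced initialization of both layers remain open.

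## Appendix A: Proof details of Theorem 4.1

### A.1 Preparation

We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le\Lambda^{c}b$ for an absolute constant $c$. Set
$$p=mT\lesssim1,\qquad w=\sqrt\varepsilon,\qquad \Gamma=\Lambda^{C_1},\qquad \beta=\Gamma\sqrt{n/d}.$$
The exponents hidden by $\lesssim$ never depend on $C_1$ or $C$. We choose $C_1$ larger than all of them, and then $C$ much larger than $C_1$.

Each of Lemmas A.1 and A.5–A.8 holds with probability at least $1-\delta/10$. Events of probability $O(1/n)$ are negligible because $\delta\ge1/\Lambda$.

The induction hypothesis on the interactions is
$$H(t):\qquad \sum_{j<t}\max_k|J_{k,j,i}|\le\varepsilon^{3/4}\quad\text{for every }i.$$

**Lemma A.1** (Initial estimates).

- **(I1)** $\|K-I\|\le6\varepsilon$.
- **(I2)** $|z_{ki}(0)|\le\Lambda\kappa$ and $|f(x_i;\theta(0))|\le y_0/4$. For SGD, $|f(x_i;\theta(0))|\le1/\log n$.
- **(I3)** Each sample is in at least $m/8$ firm pairs, and each neuron is in at least $n/8$.

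For SGD we also have the following, for every $i$, with $Z\sim\mathcal N(0,1)$.

- **(I4)** For each sign and each interval $\mathcal J$, the fraction of neurons with that output sign and $z_{ki}(0)\in\mathcal J$ is within $1/\log n$ of $\mathbb P(Z\in\mathcal J)/2$. No interval of length $2w$ contains more than $\log n$ of the $z_{ki}(0)$.
- **(I5)** $|\eta\sum_{s\le j<s'}(D_{j,i}-\nu)|\le100$ for all $s\le s'\le T$.

*Proof.* (I1) follows from the standard bounds on Gaussian singular values. The signal part of $K$ has trace at most $\varepsilon$.

Given the data, the neurons are independent and $z_{ki}(0)\sim\mathcal N(0,\kappa^2K_{ii})$. Sub-Gaussian tail bounds give (I2) and the first half of (I3). The Dvoretzky–Kiefer–Wolfowitz inequality gives the first half of (I4). The second half fails with probability at most $nm(4mw)^{\log n-1}$.

Given the neurons, the $z_{ki}(0)$ are independent over $i$. With high probability their means are at most $\kappa/100$ in absolute value, and their standard deviations are within $\kappa/100$ of $\kappa$. Each then exceeds $\kappa/10$ with probability above $0.45$, which gives the second half of (I3). Bernstein's inequality gives (I5). ∎

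**Lemma A.2** (One step). *Suppose that $a_k(t)^2\le2$ and $|z_{ki}(t)|,|z_{ki}(t+1)|\lesssim1$ for all $k,i$. Then $|a_k(t+1)-a_k(t)|\lesssim\varepsilon^2\rho_t$, and*
$$r_i(t+1)=r_i(t)-\eta\lambda_i(t)\tilde r_i(t)+E_i(t),\qquad \lambda_i(t)\in[0,2],\tag{1}$$
$$|E_i(t)|\le\frac2m\sum_k|J_{k,t,i}|+\tilde O(\varepsilon^2\rho_t),\qquad \|E(t)\|\lesssim\varepsilon\sqrt n\rho_t .$$

*Proof.* The change in $a_k$ is $(\eta/d)\langle\tilde r,\sigma(z_k)\rangle$. Define $\lambda_i=m^{-1}\sum_{k:z_{ki}>0}a_k^2\pi_k$, where $\pi_k\in[0,1]$ is the slope of the secant of $\sigma$ from $z_{ki}$ to $z_{ki}+A_{k,t,i}$. The remaining change in $f$ comes from $J$ and from the $a_k$. For the last bound, use (I1). ∎

### A.2 Dynamics of neuron partition

The next two lemmas show that $H(t)$ implies the following for all $s\le t$.

- **(P1)** $|a_k(s)-a_k(0)|\lesssim\varepsilon^2$, $|z_{ki}(s)|\lesssim1$ and $|r_i(s)|\le2$. Hence $|A_{k,s,i}|\le1$ and $\|A_{k,s}\|\le\sqrt n\rho_s/2$.
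- **(P2)** $\rho_s\ge\rho_{s-1}/2$ if $s\ge1$, and $\rho_s\le2\rho_j$ for $j\le s$.
- **(P3)** For each $k$, given the state at time $s$, at least $n/10$ coordinates of $A_{k,s}$ have variance at least $\rho_s^2/\Lambda^3$ and range at most $\Lambda\rho_s$.

By symmetry we take $y_i>0$ when discussing a single sample. Put $S_i(s)=\eta\sum_{j<s}\tilde r_i(j)$.

**Lemma A.3** (LGD). *For any $t\ge0$, $H(t)$ implies (P1)–(P3). For $1\le s\le t$, it also implies that $\rho_s\le(1-\eta/20)\rho_{s-1}$, that $\lambda_i(s-1)\ge1/10$, and that initially true-living pairs are true-living at time $s$.*

*Proof.* Assume the claims up to time $s<t$. The numbers $d_j=\eta\nu\rho_j+|E_i(j)|$ satisfy $\sum_{j<s}d_j\le30\nu$. By (1), both $|r_i|$ and the negative part $r_i^-$ obey the recursion $x_{j+1}\le(1-\eta/10)x_j+d_j$. Therefore
$$|r_i(s)|\le2,\qquad \eta\sum_{j\le s}|\tilde r_i(j)|\le21,\qquad \eta\sum_{j\le s}\tilde r_i(j)^-\le320\nu.\tag{2}$$

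For $j\le\min\{s,1/(8\eta)\}$, (1) gives $r_i(j)\ge9y_0/16-30\nu$, so $\tilde r_i(j)\ge y_0/3$. Hence $S_i(s+1)\ge\eta y_0/3$ if $s\le1/(8\eta)$, and otherwise
$$S_i(s+1)\ge y_0/24-320\nu\ge y_0/30.\tag{3}$$

For an initially true-living pair, both $z_{ki}(s)+A_{k,s,i}$ and $z_{ki}(s+1)$ are at least $S_i(s+1)-\tilde O(\varepsilon^{3/4})>0$. By (I3), $\lambda_i(s)\ge1/10$. By (2), all pre-activations at time $s+1$ are at most $2\Lambda$ in absolute value.

Lemma A.2 now gives
$$\rho_s/2\le\rho_{s+1}\le(1-\eta/10+\eta\nu+\tilde O(\varepsilon))\rho_s,$$
and the rest of (P1) follows. Finally, (P3) holds on the firm pairs. ∎

**Lemma A.4** (SGD). *For $t\le T$, $H(t)$ implies (P1)–(P3). For $s\le t$, firm pairs have $z_{ki}(s)\ge1/20$. For a constant $\lambda_*\ge1/4$,*
$$\prod_{s\le j<s'}(1-\eta D_{j,i}\lambda_i(j))\asymp e^{-\eta\nu\lambda_*(s'-s)}\qquad(s\le s'\le t).\tag{4}$$
*Moreover, $r(s)$ is within distance $\tilde O(\varepsilon\sqrt n\rho_s)$ of a vector whose entries all have magnitude $\asymp\rho_s$.*

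*Proof.* In (1), $r_i$ is multiplied by a number in $[0,1]$ and then perturbed by $E_i$. Induction gives (P1), (P2) and $r_i\ge-3\varepsilon^{3/4}$. So the total decrease of $S=S_i$ is at most $w/10$. Up to a total error of $w/10$, the value $z_{ki}$ follows the increments of $a_k(0)S$ while it is active, and is constant while it is inactive. This proves the claim about firm pairs.

Fix $s$. Call neuron $k$ exceptional if $z_{ki}(0)$ is within $w$ of one of $S(0),\dots,S(s)$. By (I4), the exceptional fraction is at most $(T+1)\log n/m\le1/\log n$. Each exceptional neuron has activation $O(1+S(s))$.

Any other neuron is active at time $s$ exactly when $z_{ki}(0)>0$ and $z_{ki}(0)+a_k(0)S(s)>0$. In that case its pre-activation is within $w$ of the latter quantity.

Let $\psi(x)=\frac14+\frac12\mathbb P(Z>x)$. By (I2), (I4) and $\eta\le1/\log^2n$,
$$1-r_i(s)=\int_0^{S(s)}\psi+O\Big(\frac{1+S(s)}{\log n}\Big),\qquad \lambda_i(s)=\psi(S(s))+O\Big(\frac1{\log n}\Big).$$
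Thus $S(s)=O(1)$, and the total variation $\eta\sum_jD_{j,i}|r_i(j)|$ of $S$ is also $O(1)$.

Define $S_*$ by $\int_0^{S_*}\psi=1$, and put $\lambda_*=\psi(S_*)$. Since $\psi$ is Lipschitz and at least $1/4$,
$$\lambda_i(s)=\lambda_*+O(|r_i(s)|+1/\log n).$$
By (I5), $\eta\sum_{j<T}D_{j,i}=O(\log n)$. Taking logarithms and using (I5) again proves (4).

Now unroll (1) using (4). The term coming from $r(0)$ has entries of magnitude $\asymp e^{-\eta\nu\lambda_*s}$. By induction, the other terms have total norm $\tilde O(\varepsilon\sqrt n\,e^{-\eta\nu\lambda_*s})$. This proves the last claim. It also shows that all but $\tilde O(\varepsilon^2n)$ residuals have magnitude $\asymp\rho_s$. Together with (I3), this gives (P3). ∎

For $s\ge1$, let $\mathcal N_s=\{i:\min_k|z_{ki}(s-1)+A_{k,s-1,i}|\le w\}$.

**Lemma A.5** (SGD). *For $1\le s\le t\le T$, $H(t)$ implies*
$$\sum_{i\in\mathcal N_s}(|r_i(s-1)|+\rho_{s-1})^2\lesssim wn\rho_{s-1}^2 .$$

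*Proof.* Consider the *free run* of sample $i$, obtained by setting $J=0$ and freezing $a$. By (I2) its residual stays positive, so its firm neurons stay active.

Fix two neurons $k\ne k'$, and modify the free run by treating both as linear. The resulting sums $S^{k,k'}(j)$ depend on $z_{ki}(0)$ and $z_{k'i}(0)$ only through $a_kz_{ki}(0)+a_{k'}z_{k'i}(0)$. Given this combination and all other variables, $z_{ki}(0)$ has bounded density.

Suppose that neuron $k$ comes within $3w$ of zero in the free run. Then $|z_{ki}(0)+a_kS^{k,k'}(j)|\le3w$ for some $j\le T$ and some firm $k'$. A union bound over $k,k',j$ shows that this has probability $\tilde O(w)$. By Markov's inequality, it happens for $\tilde O(wn)$ samples.

For a fixed activation pattern $\pi\in\{0,1\}^m$, the map $z_{\cdot i}\mapsto z_{\cdot i}+A_{\cdot,j,i}$ is affine with linear part
$$I-\frac{\eta D_{j,i}}m(a\circ\pi)(a\circ\pi)^\top,\quad\text{of norm at most }1.\tag{5}$$
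For each remaining sample, induction using $H(t)$ and (P1) therefore keeps the true run within $\tilde O(\varepsilon^{3/4})$ of the free run. Such a sample is not in $\mathcal N_s$. So $|\mathcal N_s|\lesssim wn$, and the last claim of Lemma A.4 finishes the proof. ∎

### A.3 Gaussian representation

We realize the LGD noise using i.i.d. uniform variables $U_{t,i}\in[0,1]$. With $\Delta_t=\nu\rho_t$, set
$$\tilde r_i(t)=\Delta_t\big(\lfloor r_i(t)/\Delta_t+U_{t,i}\rfloor-U_{t,i}+\tfrac12\big).\tag{6}$$
This has the required conditional law, and it is locally constant in $r_i(t)$. We refer to the $U_{t,i}$ or $D_{t,i}$ as the *noise variables*.

Let $X$ have rows $\xi_i/\sqrt d$. List the vectors $A_{k,t}$, $t<T$, in order of time as $A_1,\dots,A_p$. Gram–Schmidt gives $q_1,\dots,q_p$, where $q_c=0$ if $A_c$ lies in the span of its predecessors. Let $P_c$ project onto the span of $A_1,\dots,A_c$.

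**Lemma A.6.** *There are i.i.d. vectors $g_b\sim\mathcal N(0,I_n)$, $-m<b\le p$, independent of $\theta(0)$ and of the noise variables, such that the following hold. All their entries are at most $\Lambda$ in absolute value. For each $c$, there are coefficients $\gamma_{c,b}$ with $(K-I)A_c=Y_c+R_c$, where*
$$Y_{c,i}=\frac1d\sum_j s_i^\top s_jA_{c,j}+\frac1{\sqrt d}\sum_{b\le c}\gamma_{c,b}g_{b,i},\qquad R_c\in\operatorname{range}P_c .$$
*We have $|Y_{c,i}|\lesssim\varepsilon\|A_c\|/\sqrt n$ and $\|R_c\|\lesssim\varepsilon\|A_c\|$. For $1\le b\le c$ with $q_b\ne0$, up to errors $\tilde O(\|A_c\|/\sqrt d)$,*
$$\gamma_{c,b}=\langle q_b,A_c+R_c\rangle,\qquad \langle q_b,R_c\rangle=\langle g_b,A_c\rangle/\sqrt d.\tag{7}$$

*Proof.* Let $v_b$, $b\le0$, be an orthonormal basis of the span of the $\mathbb R^d$-components of the $b_k(0)$. Reveal $g_b=\sqrt dXv_b$.

For $c\ge1$, reveal $X^\top q_c$. Write its component orthogonal to the earlier $v_b$ as $\chi_cv_c$, with $v_c$ a unit vector. Then reveal $Xv_c$. If $q_c=0$, put $v_c=0$, $\chi_c=1$, and draw an unused $g_c$. These answers and the noise variables determine the next queries.

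By Lemma C.1, when $q_c\ne0$, $d\chi_c^2$ is chi-squared with $d-\tilde O(1)$ degrees of freedom. Also $X^\top q_b\perp v_c$ for $b<c$, so
$$Xv_c=\chi_cq_c+(I-P_c)g_c/\sqrt d.\tag{8}$$
Here $g_c$ is standard Gaussian and independent of the past, once its component in $\operatorname{range}P_c$ is supplied by auxiliary randomness. With high probability, $|\chi_c-1|\lesssim d^{-1/2}$, $\|P_cg_c\|\lesssim1$, and all entries are bounded by $\Lambda$.

Put $\gamma_{c,b}=\langle Xv_b,A_c\rangle$. Then $\|\gamma_c\|\le2\|A_c\|$ and $XX^\top A_c=\sum_{b\le c}\gamma_{c,b}Xv_b$. By (8), the decomposition holds with
$$R_c=\sum_{1\le b\le c}\gamma_{c,b}\big(\chi_bq_b-P_bg_b/\sqrt d\big)-A_c .$$
This gives the first relation in (7). Taking the inner product of (8), at index $b$, with $A_c$ gives the second. The bound on $Y_c$ follows from Cauchy–Schwarz, and the bound on $R_c$ then follows from (I1). ∎

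### A.4 The one-sample model

Write $\phi_i=(s_i,(g_{b,i})_{b\le0})$ and $G_i=(g_{b,i})_{1\le b\le p}$. Given an input $G\in\mathbb R^p$, the *model* for sample $i$ is the recursion
$$z_k(0)=\langle\alpha_k,\phi_i\rangle,$$
$$z_k(t+1)=z_k(t)+A_{k,t}+\langle\alpha_{k,t},\phi_i\rangle+\frac{\langle\gamma_{k,t},G\rangle}{\sqrt d}+\sum_{l,\ j\le t}B_{k,t,l,j}A_{l,j}.$$
The scalars $r(t)$, $\tilde r(t)$ and $A_{k,t}$ are computed as in the algorithm, using the label and noise variables of sample $i$. The integer part in (6) is truncated to $[-n,n]$, which does not affect the true run.

We treat $\alpha,\gamma,B,a_k(t),\Delta_t$ as free parameters shared by all samples. There are $\tilde O(1)$ of them.

A run is *$\zeta$-critical* at time $s\ge1$ if $\min_k|z_k(s)|\le\zeta$. For LGD it is also called $\zeta$-critical if $r(s)$ is within $2\zeta$ of $\Delta_s(\mathbb Z-U_{s,i})$.

Given $(k,t)$, let $F_i(G)$ be the model's value of $A_{k,t}$, clipped to $[-1,1]$. For LGD, set $F_i(G)=0$ instead if the run is $\zeta$-critical at some time $s\le t$.

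**Lemma A.7.** *Simultaneously for all $k$, $t<T$, all parameters, all $\zeta>0$ and all unit vectors $\hat\omega\in\mathbb R^p$,*
$$\Big|\sum_i\langle G_i,\hat\omega\rangle F_i\big(G_i-\langle G_i,\hat\omega\rangle\hat\omega\big)\Big|\lesssim\sqrt n.$$

*Proof.* Condition on the $\phi_i$ and the noise variables. For fixed parameters the summands are independent. They are centered, because their two factors are independent, and they are bounded by $\|G_i\|$.

Each summand can be computed with $\tilde O(1)$ arithmetic operations and comparisons, using binary search for the integer part. Apply Lemma C.2 and Markov's inequality. ∎

### A.5 Few samples are critical

Define
$$h_{s,i}=\|P_{ms}e_i\|,\qquad W_{s,i}=|r_i(s-1)|+\rho_{s-1}\big(1+w\sqrt n\,h_{s,i}\big).$$
Then $h_{s,i}$ increases with $s$, $\sum_ih_{s,i}^2\le p$, and $\sum_iW_{s,i}\lesssim n\rho_{s-1}$.

**Lemma A.8.** *The following holds for every $1\le s<T$ such that (P3) holds at time $s-1$ and $\rho_s\ge\rho_{s-1}/2>0$. For every power of two $\zeta\in[d^{-1/2},nd^{-1/2}]$, with sums restricted to $h_{s,i}\le1/2$,*
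$$\sum_i\mathbb I\{i\text{ is }2\zeta\text{-critical at }s\}\,W_{s,i}\lesssim\zeta\sqrt{nd},\tag{9}$$
$$\sum_{i\in\mathcal N_s}\mathbb I\big\{\min_k|z_{ki}(s)|\le4T\sqrt m\,\beta h_{s,i}\big\}W_{s,i}\lesssim\frac\Gamma{\rho_{s-1}}\sum_{i\in\mathcal N_s}h_{s,i}W_{s,i}.\tag{10}$$

*Proof.* Condition on $\theta(0)$, on the noise variables before time $s-1$, and on the answers with index at most $m(s-1)$. Fix $k$, and let $\tau=\|(I-P_{m(s-1)})A_{k,s-1}\|$.

Restrict both $A_{k,s-1}$ and the subspace to the coordinates in (P3). This can only decrease the distance. The restricted squared distance has expectation at least $(n/10-p)\rho_{s-1}^2/\Lambda^3$. By Lemma C.3, $\tau\gtrsim\sqrt n\rho_{s-1}$ except with probability $n^{-2}$.

Now also condition on the noise variables at time $s-1$. This determines $h_{s,i}$, $W_{s,i}$ and $\mathcal N_s$. Reveal the next answers with neuron $k$ first, which does not change the trajectory. By (8), $z_k(s)$ is a known vector plus
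$$\tau\chi(I-P)g/\sqrt d .$$
Here $g$ is a fresh Gaussian vector, $\mathbb E\chi^{-1}\le2$, and $\operatorname{range}P\subset\operatorname{range}P_{ms}$. If $h_{s,i}\le1/2$, the $i$-th coordinate of $(I-P)g$ has variance at least $3/4$. So, conditionally, for every $x>0$,
$$\mathbb P(|z_{ki}(s)|\le x)\lesssim\frac{x\sqrt d}{\sqrt n\,\rho_{s-1}}.$$

For LGD, given the state at time $s$, the other kind of criticality has probability at most $8\zeta/\Delta_s\lesssim\zeta/\rho_{s-1}$ over $U_{s,i}$. Multiply by $W_{s,i}$, sum over $i$, and apply Markov's inequality conditionally. There are $\tilde O(1)$ choices of $(k,s,\zeta)$. ∎

### A.6 Estimate of the interaction

For $u\in\mathbb R^n$, define the norm
$$N_t(u)=\max\Big\{\|u\|,\ \max_{l,\,j\le t}|\langle A_{l,j},u\rangle|\Big\}.$$

**Lemma A.9.** *On the preceding events, $H(T)$ holds, and for all $k$, $t<T$ and $u$,*
$$|\langle R_{k,t},u\rangle|\le\beta N_t(u).\tag{11}$$

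*Proof.* Assume $H(t)$, and assume (11) at all earlier times. Then (P1)–(P3) hold up to time $t$. By duality, for $j<t$,
$$R_{l,j}=\sum_{l',\,j'\le j}B_{l,j,l',j'}A_{l',j'}+o_{l,j},\qquad \|B_{l,j}\|_1+\|o_{l,j}\|\le\beta.\tag{12}$$
The remainder lies in $\operatorname{range}P_{m(j+1)}$, so $|o_{l,j,i}|\le\beta h_{j+1,i}$.

**Step I. An envelope for later residuals.** Fix $1\le s\le t$. Put $\rho=\rho_{s-1}$ and $M_i=\max_{s-1\le j\le t}|r_i(j)|$.

For $s-1\le j<t$, split the sum in (12) according to whether $j'\ge s$.

- The part with $j'\ge s$ has $i$-th entry at most $\beta(M_i+\rho)$ and norm at most $\beta\sqrt n\rho$.
- The other part lies in $\operatorname{range}P_{ms}$. Its norm is at most $\|R_{l,j}\|+\beta\sqrt n\rho+\beta\le w\sqrt n\rho+1$.

Adding the direct term gives
$$|J_{l,j,i}|\le\rho+h_{s,i}(w\sqrt n\rho+1)+\beta(M_i+\rho)+\beta h_{T,i}.$$
By (1), $|r_i(j+1)|\le|r_i(j)|+\rho+2\max_l|J_{l,j,i}|$. Sum over $j$ and use $2T\beta\le1/2$ to obtain
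$$M_i+|A_{k,t,i}|+\max_{l,\ s-1\le j<t}|J_{l,j,i}|\lesssim W_{s,i}+h_{T,i}.\tag{13}$$

**Step II. Reduction to a Gaussian sum.** Let $N_t(u)\le1$, and let $c$ be the index of $(k,t)$. Put $\omega_b=\langle q_b,u\rangle$ for $1\le b\le c$, and $\omega_b=0$ for $b>c$. Then $\|\omega\|\le1$, and (7) gives
$$\langle R_{k,t},u\rangle=\frac1{\sqrt d}\sum_i\langle G_i,\omega\rangle A_{k,t,i}+\tilde O(\sqrt{n/d}).\tag{14}$$
It suffices to show that the sum is $\tilde O(\sqrt n)$. This is immediate if $\|\omega\|\le n^{-1/2}$. Otherwise, put $\hat\omega=\omega/\|\omega\|$ and $G_i'=G_i-\langle G_i,\hat\omega\rangle\hat\omega$.

For $j<t$, (7) and the induction hypothesis give
$$|\langle\gamma_{l,j},\omega\rangle|\le|\langle A_{l,j}+R_{l,j},u\rangle|+1\le3.$$
Replacing $G_i$ by $G_i'$ therefore changes each direct term by at most
$$\zeta_1=\frac{3\Lambda\sqrt p}{\sqrt d\,\|\omega\|}\lesssim\varepsilon.$$
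Choose a power of two $\zeta\in[4T\sqrt m\zeta_1,8T\sqrt m\zeta_1]$. We compare the true run of sample $i$ with the model run on $G_i'$, using the true values of $\alpha,\gamma,a,\Delta$. Primes denote the model run.

**Step III. Comparison for LGD.** Choose $B$ to represent each reaction exactly. This is possible because $R_c\in\operatorname{range}P_c$, and the size of $B$ plays no role.

As long as $A'=A$, the pre-activations of the two runs differ by at most $T\zeta_1\le\zeta$, and their residuals by at most $2\zeta$. By (6), the equality $A'=A$ persists until the model run is $\zeta$-critical. At that time the true run is $2\zeta$-critical. So (13) gives
$$|A_{k,t,i}-F_i(G_i')|\lesssim h_{T,i}+\sum_{1\le s\le t}\mathbb I\{i\text{ is }2\zeta\text{-critical at }s\}W_{s,i}.\tag{15}$$

**Step IV. Comparison for SGD.** Take $B$ from (12). The interactions in the two runs satisfy
$$|J'_{l,j}-J_{l,j,i}|\le\zeta_1+\beta h_{j+1,i}+\beta\max_{l',\,j'\le j}|A'_{l',j'}-A_{l',j',i}|.\tag{16}$$
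While the activation patterns agree, $|A'_l-A_l|\le\|z'-z\|$ and (5) applies. Since $T\sqrt m\beta\le1/2$, we get
$$\|z'(s)-z_{\cdot i}(s)\|\le2T\sqrt m(\zeta_1+\beta h_{s,i})\tag{17}$$
up to and including the first time at which the patterns disagree. If they agree through time $t$, then $|A_{k,t,i}-F_i(G_i')|\lesssim\zeta+h_{T,i}$.

Suppose instead that they first disagree at a time $s\le t$. By (17), either sample $i$ is $\zeta$-critical at $s$, or
$$\min_l|z_{li}(s)|\le4T\sqrt m\,\beta h_{s,i}.$$
In the second case, $H(t)$ implies $i\in\mathcal N_s$.

Put $M'=\max_{s-1\le j\le t}|r'(j)|$. The calculation in Lemma A.2 applies to the model run, whose pre-activations are $\tilde O(1+M')$. For $s-1\le j<t$, it gives
$$|r'(j+1)|\le|r'(j)|+2\max_l|J'_{l,j}|+\tilde O\big(\varepsilon^2\rho_{s-1}(1+M')\big).$$
Sum over $j$, insert (13), (16) and (17), and absorb the small multiple of $M'$. This yields $M'\lesssim W_{s,i}+h_{T,i}+\zeta$.

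Hence (15) also holds for SGD after adding two terms on the right: $\zeta$, and the sum over $s$ of the $i$-th summand on the left of (10).

**Step V. Summation.** Samples with $h_{T,i}>1/2$ satisfy $|A_{k,t,i}-F_i(G_i')|\le4h_{T,i}$, so the restriction in Lemma A.8 costs nothing. Also $\sum_ih_{T,i}\lesssim\sqrt n$.

For SGD, Lemma A.5 and Cauchy–Schwarz bound the right side of (10) by $\tilde O(\Gamma\sqrt{wn})\le\sqrt n$. For both algorithms, (9) therefore gives
$$\sum_i|A_{k,t,i}-F_i(G_i')|\lesssim\sqrt n+\zeta\sqrt{nd}.$$
Combine this with Lemma A.7, $\|G_i\|\lesssim1$ and $\|\omega\|\zeta\lesssim d^{-1/2}$:
$$\Big|\sum_i\langle G_i,\omega\rangle A_{k,t,i}\Big|\lesssim\|\omega\|\big(\sqrt n+\zeta\sqrt{nd}\big)\lesssim\sqrt n.$$
The hidden exponent does not depend on $C_1$, so (14) proves (11).

Finally take $u=e_i$, for which $N_t(u)=1$. Then
$$|J_{k,t,i}|\le\beta+\tilde O(\varepsilon)\le\varepsilon^{3/4}/(2T).\tag{18}$$
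This proves $H(t+1)$ and closes the induction. ∎

**Proof of Theorem 4.1.** Part 1 is (18). Part 2 follows from (I3) and Lemmas A.3 and A.4. For part 3, unroll (1) and use part 1. For SGD, use (4). For LGD, use $\lambda_i\ge1/10$ and the geometric decay of $\rho_t$. ∎

## Appendix B: Proof details of Section 5

**Proof of Theorem 5.1.** Condition on the data and $\theta(0)$. Stop the process at the first time that one of the following fails:

- $|a_k|\in[0.9,1.1]$;
- $|r_i|\le2$;
- $|z_{ki}|\le\Lambda+T+2$;
- $z_{ki}\ge1/30$ on firm pairs.

Before that time, $\lambda_i\in[1/10,2]$. By (1) and Jensen's inequality,
$$\mathbb E[\rho_{t+1}\mid\text{past}]\le\big(1-\eta\nu/20+\tilde O(\varepsilon)\big)\rho_t\le(1-\eta\nu/40)\rho_t.$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta/10$ we have $\rho_t\le20\delta^{-1}e^{-\eta\nu t/40}$ up to the stopping time.

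By Lemmas A.4 and A.9, the process does not stop by time $T$. Afterwards, the total change of each $z_{ki}$ and $a_k$ is at most $\tilde O(\sum_{t\ge T}\sqrt n\rho_t)\le1/n$, and $|r_i|\le\sqrt n\rho_t\le1$. So the process never stops. The loss bound follows, and the parameter increments are summable. ∎

**Proof of Theorem 5.2.** By (18), $H(T)$ holds with half of its allowance. If $H(t)$ holds for some $t\ge T$, then Lemma A.3 and (I1) give
$$\sum_{T\le j\le t}\max_k\|J_{k,j}\|\le6\varepsilon\sqrt n\sum_{j\ge T}(1-\eta/20)^j\le\varepsilon.$$
So $H(t+1)$ holds. Lemma A.3 therefore applies at all times, and the parameter increments are summable. ∎

**Proof of Corollary 5.3.** With probability at least $1-\delta$, the data satisfy Assumption 3.1, $\max_i|s_i|\le2\mu$ and $\sum_i|s_i-\mu y_i^*|\le n$, and the initial weights satisfy $\|b_k(0)\|\le2\kappa$ and $|b_{k,1}(0)|\le\Lambda\kappa/\sqrt d\le n/d$. Apply Theorem 5.2.

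The limit weights are $b_k=b_k(0)+d^{-1}\sum_iV_{ki}x_i$, where $V_{ki}=\sum_tA_{k,t,i}$. By (2), $|V_{ki}|\le50$ and $a_k(0)y_iV_{ki}\ge-640\nu$. By (3), $a_k(0)y_iV_{ki}\ge1/40$ on firm pairs. Hence
$$a_k(0)\sum_iV_{ki}y_i^*\ge\frac n{320}-640\nu n-\frac{100n}C\ge\frac n{400}.$$
It follows that $a_k(0)b_{k,1}\ge n\mu/(500d)$. By (I1), $\|b_k\|=O(\sqrt{n/d})$.

For a fresh sample $(x,y^*)$, the variable $a_k(0)y^*b_k^\top x$ is therefore Gaussian, with mean at least $n\mu^2/(500d)$ and variance $O(n/d)$. If it is positive for every $k$, exactly the neurons with sign $y^*$ are active, and the prediction is correct. A union bound over $k$ finishes the proof. ∎

## Appendix C: Some basic tools

**Lemma C.1** (Gaussian conditioning [15, 16]). *Let $X$ have i.i.d. centered Gaussian entries. Suppose that products $X^\top q$ and $Xv$ are revealed successively, and each query is a function of the earlier answers and of randomness independent of $X$. Let $P$ and $Q$ project onto the spans of the left and right queries. Given the answers and that randomness, $(I-P)X(I-Q)$ has the law of $(I-P)X'(I-Q)$, where $X'$ is an independent copy of $X$.*

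**Lemma C.2** (Uniform convergence [21, 22]). *Suppose that the functions in a class are specified by $D$ real parameters and evaluated by one program with at most $L$ arithmetic operations and comparisons. Then their subgraphs have VC dimension $O(DL)$. If $\Phi$ bounds their absolute values and the $Z_i$ are independent, then*
$$\mathbb E\sup_g\Big|\sum_i\big(g(Z_i)-\mathbb Eg(Z_i)\big)\Big|=O\Big(\sqrt{DL\textstyle\sum_i\mathbb E\Phi(Z_i)^2}\Big).$$

**Lemma C.3** (Convex concentration [23]). *Let $Z$ have independent coordinates, each supported in an interval of length $R$. If $g$ is convex and $1$-Lipschitz, then $g(Z)$ differs from its median by more than $tR$ with probability at most $4e^{-t^2/4}$.*
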